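# State estimation for multi-agent systems under mobile Byzantine faults: pathwidth, treewidth and ℓ1-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many faulty nodes a multi-agent system with relative state measurements can survive when the faulty set moves and its members lie. For truthful nodes the known answer is any strict minority, on every connected graph. First, we show that the state can be recovered after every attack that holds at most $s$ nodes at a time if and only if $2s<\pi(\mathcal G)$, where $\pi$ is a variant of pathwidth. The threshold is the same for centralized and distributed estimators. Second, we show that observers and moving-horizon estimators are limited by the treewidth instead, and that a linear program attains this limit up to a constant factor. On a tree, no such estimator survives one fault, although logarithmically many can be tolerable. Third, for networks of bounded degree we give an $\ell_1$-estimator that attains the treewidth limit up to a constant factor, with error bounds under noise and a distributed implementation that withstands lying nodes.

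## I. Introduction

Vehicle formations, robot teams and clock ensembles often operate for long periods without an absolute reference. Each agent observes only its state relative to its neighbors, so a displacement shared by all agents is invisible. Knowledge of the absolute state is inherited from the initial time, and once lost it is lost for good. An attacker who holds a few agents at a time, but eventually visits all of them, may therefore cause damage that outlasts the attack.

Secure estimation has mostly been studied for a fixed set of compromised sensors [2]–[4] or nodes [5], [6]. Moving adversaries have been considered for agreement, broadcast and consensus [7]–[10]. The network results in these works protect every healthy node during the attack, so the number of arbitrarily placed faults they allow is limited by connectivity or by node degrees.

For relative measurements and a time-varying faulty set, Hashimoto, Chong and Dimarogonas [1] proved that a recursive $\ell_1$-estimator is exact if and only if fewer than half of the nodes are faulty at each time. Their faulty nodes, however, deliver correct measurements and execute the distributed algorithm faithfully. Their error bound grows exponentially for vehicle dynamics, and they leave the analysis of measurement noise open.

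In this paper, we look for the fundamental limit when a faulty node is *Byzantine*: its state, measurements, messages and memory are all under the attacker's control. The limit turns out to be a graph-searching number, which can be far larger than the connectivity. Our contributions are the following.

1. We give the exact threshold for every graph. Recovery from $s$ mobile faults is possible if and only if $2s<\pi(\mathcal G)$, where $\pi$ is the lenient pathwidth. For $M$ nodes this reads $s<M/4$ on the complete graph and $s<\sqrt M/2$ on the square grid. For distributed estimators the threshold is the same when all sensors are truthful, as in [1].

2. We show that the usual recursive architecture cannot always reach this threshold. An estimator that uses a finite window of past estimates and measurements fails when $s$ exceeds the treewidth $\mathrm{tw}(\mathcal G)$, whatever its window length and update law. Conversely, one linear program per step tolerates every $s\le \mathrm{tw}(\mathcal G)/26$.

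3. We give an $\ell_1$-estimator for $s\le\mathrm{tw}(\mathcal G)/(6\Delta+2)$, where $\Delta$ is the maximum degree. We bound its error under process and measurement noise, also during the attack. A distributed version, built from medians of three numbers, withstands Byzantine nodes and is exact after polynomially many rounds in the noise-free case.

Several tools come from other fields. Giving up a few healthy nodes during an attack is the idea of almost-everywhere agreement [11], [12]. The decoding rule behind our first result is adapted from Upfal [12] and from Maurer, Tixeuil and Défago [13], who treat a fixed faulty set. Graph searching was related to mobile eavesdroppers in [14]. We use the uncrossing method of Bienstock and Seymour [15] and the lenient decompositions of Lardas et al. [16]. Our linear program is an instance of the relaxation in [19], analyzed by ball growing as for multiway cuts [20]. Total-variation penalties were used against stubborn agents in [21], and threshold decomposition of median filters is due to [22]. To our knowledge, neither the pathwidth characterization nor the treewidth barrier has appeared before.

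Section II collects the graph-theoretic tools, and Section III states the problem. Section IV presents the two fundamental limits. Section V treats the $\ell_1$-estimator with noise, and Section VI its distributed implementation. Examples and conclusions follow in Sections VII and VIII. The main proofs are in the appendices.

**Notation:** For vectors and matrices, $|\cdot|$ and inequalities are entrywise. For a set $S$, $|S|$ is its cardinality and $1_S$ its indicator vector. The all-ones vector is $\mathbf 1$, and $\mathrm{med}$ is the median of three numbers.

## II. Preliminaries

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected undirected simple graph with $M\ge2$ nodes and maximum degree $\Delta$. For disjoint $S,S'\subseteq\mathcal V$, let $e(S,S')$ be the number of edges between them. Let $\partial S$ be the set of edges with exactly one end in $S$.

**Definition 1 (Lenient decomposition [16]).** A lenient decomposition of $\mathcal G$ is a tree with a *bag* $X_t\subseteq\mathcal V$ at each vertex $t$, such that:

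- for each $i\in\mathcal V$, the bags containing $i$ form a nonempty subtree;
- for each $\{i,j\}\in\mathcal E$, there are equal or adjacent $t,t'$ with $i\in X_t$ and $j\in X_{t'}$.

Its width is $\max_t|X_t|$. The least width is denoted by $\tau(\mathcal G)$. The least width when the tree is a path is the *lenient pathwidth* $\pi(\mathcal G)$. □

Requiring $t=t'$ gives the usual decompositions, whose least widths in this sense are $\mathrm{tw}+1$ and $\mathrm{pw}+1$, where $\mathrm{pw}$ is the pathwidth. Adding to each bag the bag of its parent turns a lenient decomposition into a usual one. Hence

$$\tau\le \mathrm{tw}+1\le2\tau,\qquad \pi\le \mathrm{pw}+1\le2\pi. \tag{1}$$

It is also known that $\mathrm{tw}\le\mathrm{pw}=O(\mathrm{tw}\log M)$, see [23].

### B. Routes and landmarks

**Definition 2 (Route).** A route of length $k$ is a sequence $(P_1,\dots,P_k)$ of paths in $\mathcal G$, each starting where the previous one ends. A path may be a single node. The route *avoids* $(X_1,\dots,X_k)$ if $P_l$ contains no node of $X_l$ for every $l$. □

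**Lemma 1.** Every sequence $X_1,\dots,X_k\subseteq\mathcal V$ with $|X_l|<\pi(\mathcal G)$ for all $l$ is avoided by some route. □

**Definition 3 (Landmarks).** A nonempty set $\mathcal W\subseteq\mathcal V$ is a landmark set if, for every $X\subseteq\mathcal V$ with $|X|<|\mathcal W|$, some component of $\mathcal G-X$ contains all but at most $|X|$ nodes of $\mathcal W$. □

**Lemma 2 (cf. [17], [18]).** There is a landmark set of size $\mathrm{tw}(\mathcal G)+1$. Every landmark set satisfies

$$|\partial S|\ge\min\{|\mathcal W\cap S|,\ |\mathcal W\setminus S|\}\quad\text{for all }S\subseteq\mathcal V. \tag{2}$$

Both lemmas are proved in Appendix A.

## III. Problem formulation

### A. Dynamics

As in [1], node $i$ has a state $x_i\in\mathbb R^n$ that obeys

$$x_i(k)=A_ix_i(k-1)+B_iu_i(k-1)+f_i(k),\qquad k\ge1. \tag{3}$$

The initial state and the inputs are known. The set $\mathcal I_k$ of faulty nodes is unknown and may change freely from one sampling period to the next. The fault $f_i(k)$ is arbitrary for $i\in\mathcal I_k$ and zero otherwise.

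Each edge provides a measurement $y_{ij}(k)=-y_{ji}(k)$, with

$$y_{ij}(k)=x_i(k)-x_j(k)\qquad\text{if } i,j\notin\mathcal I_k. \tag{4}$$

If an end of the edge is faulty, the measurement is arbitrary. A measurement equal to $x_i(k)-x_j(k)$ is called *truthful*. No absolute measurement is available after $k=0$, which is the worst case for the leader in [1]. An evolution with $|\mathcal I_k|\le s$ for all $k$ is an *$s$-run*.

Only the impossibility results use the following assumption.

**Assumption 1.** There are nonzero vectors $\gamma(k)\in\mathbb R^n$ with $A_i\gamma(k-1)=\gamma(k)$ for all $i$ and all $k\ge1$. □

It holds for identical agents with a non-nilpotent system matrix. It also holds for different vehicles whose dynamics are invariant under translation.

### B. State estimation under Byzantine faults

A *centralized estimator* computes $\hat x(k)$ from $x(0)$, the inputs and $y(1),\dots,y(k)$. It has *finite horizon* $h$ if

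$$\hat x(k)=\Phi_k\big(\hat x(k-h),\dots,\hat x(k-1),\ y(k-h),\dots,y(k)\big) \tag{5}$$

for all $k>h$. The maps $\Phi_k$ are arbitrary and may depend on $x(0)$ and the inputs. This class contains Luenberger observers, the Kalman filter, the estimator of [1], and moving-horizon estimators whose prior is an earlier estimate.

In a *distributed estimator*, each node knows the model and the time, and has a memory initialized with $x_i(0)$. In period $k$, node $i$ reads $u_i(k-1)$ and the measurements on its edges. It then exchanges messages with its neighbors for finitely many synchronous rounds and outputs $\hat x_i(k)$. A node of $\mathcal I_k$ sends arbitrary messages and ends the period with arbitrary memory. It is not told afterwards that it was faulty.

The current state of a faulty node is invisible, so exactness at all nodes and all times cannot be required. We use a weak and a strong notion of success.

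**Definition 4.** An estimator *recovers from $s$ faults* if, in every $s$-run with $\mathcal I_k=\emptyset$ for all large $k$, we have $\hat x(k)=x(k)$ for all large $k$. It *tolerates $s$ faults* if, in every $s$-run, $\hat x(k)=x(k)$ whenever $\mathcal I_k=\emptyset$. □

Our impossibility results exclude recovery, and our constructions achieve tolerance. By (3), a tolerant estimator also identifies the net effect of each node's faults between two fault-free instants.

*(Example):* Consider a ring of $2r$ scalar integrators, all initially at zero. In a first run, node $k$ is faulty at time $k=1,\dots,r$ and moves by $+1$. In a second run, node $2r+1-k$ is faulty at time $k$ and moves by $-1$. For $k<r$, the faulty node reports zero on the edge to the next victim. The two runs produce the same data, yet from time $r$ on their states differ by $1$ at every node. So one mobile fault defeats every estimator, whereas $r-1$ truthful faults are harmless by [1].

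This leads to three questions.

- *How many mobile Byzantine nodes can a given network survive?*
- *How many can it survive with an estimator of the form (5)?*
- *How does noise accumulate in the estimate?*

## IV. Analysis of the fault tolerance

### A. Arbitrary estimators

**Theorem 1.** Suppose that Assumption 1 holds. For every integer $s\ge0$, the following are equivalent:

(a) $2s<\pi(\mathcal G)$.

(b) Some distributed estimator tolerates $s$ faults.

(c) Some centralized estimator recovers from $s$ faults.

(d) Some distributed estimator recovers from $s$ faults when all measurements are truthful. □

The proof is in Appendix B. If $2s\ge\pi(\mathcal G)$, two attacks can share the work of sweeping the graph. They leave identical data, but states that differ by an arbitrarily large common mode. If $2s<\pi(\mathcal G)$, any two explanations of the data leave a common route untouched, and this route carries the initial reference to the present. No node needs to stay healthy throughout.

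**Remark 1 (During the attack).** Let (a) hold. Among the $s$-runs that match the data up to time $k$, let a centralized estimator choose one whose last faulty set $\mathcal J_k$ is smallest, and output its state. Then $|\mathcal J_k|\le|\mathcal I_k|$. By Lemma 1, some route avoids the faulty sets of both runs, and by (3) and (4) the two runs agree along it. Hence at every time the estimate is exact on a whole component of $\mathcal G-(\mathcal I_k\cup\mathcal J_k)$. □

### B. Finite-horizon estimators

The estimator behind Theorem 1 keeps competing explanations of the entire past. The next result determines, up to a constant factor, what can be achieved with a finite window.

**Theorem 2.**

(a) Suppose that Assumption 1 holds. If a finite-horizon estimator recovers from $s$ faults, then $s<\tau(\mathcal G)$, and hence $s\le\mathrm{tw}(\mathcal G)$.

(b) If $26s\le\mathrm{tw}(\mathcal G)$, some estimator with horizon one tolerates $s$ faults. Given a landmark set with more than $26s$ nodes, each step amounts to a linear program that is solvable in polynomial time for rational data. □

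The proof is in Appendix C. The attacker in (a) displaces part of the network and conceals the displacement until the window has passed. It then uses the estimator's own corrections to add such displacements together.

The limits in Theorems 1 and 2 differ by at most a factor $O(\log M)$ in $s+1$. Section VII shows that this factor occurs. No increase of the window length removes it.

## V. Analysis of an ℓ1-estimator in the presence of noise

We now add process noise $v_i(k)$ to (3) and measurement noise $w_{ij}(k)=-w_{ji}(k)$ to (4). Let

$$|v_i(k)|\le\bar v,\qquad |w_{ij}(k)|\le\bar w,\qquad |\hat x_i(0)-x_i(0)|\le d(0),\qquad |A_i|\le\bar A$$

for all nodes, edges and times. Define the prediction

$$p_i(k)=A_i\hat x_i(k-1)+B_iu_i(k-1). \tag{6}$$

For a landmark set $\mathcal W$, let $\hat x(k)$ be any minimizer over $z$ of

$$\sum_{i\in\mathcal W}\|z_i-p_i(k)\|_1+2\sum_{\{i,j\}\in\mathcal E}\|y_{ij}(k)-z_i+z_j\|_1. \tag{7}$$

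This differs from the estimator of [1] in two ways. Measurements are penalized rather than enforced, and only the predictions of the landmarks are used.

**Theorem 3.** Let $|\mathcal W|>(6\Delta+2)s$, which is possible whenever $(6\Delta+2)s\le\mathrm{tw}(\mathcal G)$. In every $s$-run there are sets $\mathcal S_k\supseteq\mathcal I_k$, determined by $\mathcal I_1,\dots,\mathcal I_k$, such that

$$|\mathcal S_k\cap\mathcal W|\le|\partial\mathcal S_k|\le2\Delta|\mathcal I_k| \tag{8}$$

and $|\hat x_i(k)-x_i(k)|\le d(k)$ for all $i\notin\mathcal S_k$, where

$$d(k)=\bar A\,d(k-1)+\bar v+(M-1)\bar w. \tag{9}$$

In particular, $\mathcal S_k=\emptyset$ whenever $\mathcal I_k=\emptyset$. Without noise and initial error, the estimator tolerates $s$ faults. □

The proof is in Appendix D. The bound (8) involves only the current number of faults, however long the attack has lasted. The bound (9) does not involve the faults at all, and for sampled double integrators it is $O(k^2)$.

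**Remark 2 (Sharpness of the error bound).** Let $A_i=\bar A\ge0$ for all $i$, as for sampled integrator chains, and let $\bar w=0$. Consider the fault-free run in which every node has initial offset $d(0)$ and noise $\bar v$, and the run with the opposite signs. They give the same data, and their states differ by $2d(k)$. So no estimator improves on (9).

Measurement noise alone also forces growth. For scalar integrators starting at zero, apply faults of size $\bar w$ to one node per step, in cyclic order. This is compatible with $y\equiv0$, and so is the run with the opposite signs. After $qM$ steps, every estimator is wrong by at least $q\bar w$ in one of the two runs. □

**Remark 3 (Noise at the exact threshold).** If $2s<\pi(\mathcal G)$, a variant of the estimator of Theorem 1 has error at most $2d(k)$ whenever $\mathcal I_k=\emptyset$. See the end of Appendix B. □

## VI. Distributed implementation

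A subgradient method for (7) limits the influence of each neighbor. However, a node that has just been released may hold an arbitrarily large error, which bounded steps cannot remove in a fixed number of rounds. We therefore run such a method on all level sets of the error at once.

A *list* is a sequence of $N$ reals $z^1\ge\dots\ge z^N$, with the conventions $z^0=+\infty$ and $z^{N+1}=-\infty$. For two lists $z,\tilde z$, define

$$\mathrm{pull}(z,\tilde z)^m=\mathrm{med}\big(z^{m-1},\ \tilde z^{m},\ z^{m+1}\big),\qquad m=1,\dots,N. \tag{10}$$

The result is again a list, since the median is monotone in each argument. Partition $\mathcal E$ into $\Delta+1$ matchings, which is possible by Vizing's theorem, and put

$$\kappa=2M(2\Delta+1)^2,\qquad N=2\kappa\big\lceil\sqrt{M+1}\,\big\rceil+1,\qquad L=\lceil MN^2/\kappa\rceil.$$

**Algorithm 1** (period $k$, separately for each of the $n$ coordinates).

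1. Each node computes $p_i$ from (6) and sets $z_i=p_i\mathbf 1$.
2. Repeat the following *iteration* $L$ times.
   - For each matching, twice in succession: the ends of each of its edges $\{i,j\}$ exchange lists. Node $i$ sets $z_i\leftarrow\mathrm{pull}(z_i,\ z_j+y_{ij}(k)\mathbf 1)$, and node $j$ simultaneously does the same with $i,j$ exchanged.
   - Each landmark sets $z_i\leftarrow\mathrm{pull}(z_i,\ p_i\mathbf 1)$.
3. Each node outputs and stores the middle entry of $z_i$ as $\hat x_i(k)$.

Missing or malformed messages and memories are read as zero. A period takes $R=2(\Delta+1)L=O(\Delta^3M^3)$ rounds. Between periods, a node stores only its own estimate.

**Theorem 4.** Let $|\mathcal W|>(6\Delta+2)s$. Even when faulty nodes corrupt their messages and memories, Algorithm 1 satisfies the conclusions of Theorem 3, with the same sets $\mathcal S_k$ and with $M-1$ replaced by $R$ in (9). □

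The proof is in Appendix E.

## VII. Illustrative examples

We evaluate the thresholds for several networks. By Definition 1, the bags that meet a connected set of nodes form a subtree.

*Complete graph.* Splitting the nodes into two bags and using (1) gives $\pi=\lceil M/2\rceil$. So $s$ faults are tolerable exactly when $M>4s$.

*Platoon and ring.* Here $\pi\le2$, so no fault is tolerable.

*Square formation.* For the $r\times r$ grid, the columns form a lenient path decomposition of width $r$. Conversely, the unions of one row and one column are connected and pairwise intersecting. By the Helly property of subtrees, one bag meets all of them, so it has at least $r$ nodes. Thus $\pi=\tau=r$, and the exact condition is $s<r/2$.

Nine vehicles in a $3\times3$ grid therefore tolerate four truthful faults by [1], but exactly one Byzantine fault. A $100\times100$ grid tolerates exactly $49$, although its connectivity is two.

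Any row of the grid is a landmark set. Indeed, deleting $|X|<r$ nodes leaves one row and at least $r-|X|$ columns intact. So Algorithm 1 applies whenever $26s<r$.

*Hierarchy.* Every tree has $\tau=1$, with its nodes as bags. By Theorem 2, no finite-horizon estimator on a tree recovers from even one fault.

The complete ternary tree of height $r$ has $\pi=r+1$. For the upper bound, take the root-to-leaf paths as bags, from left to right. For the lower bound, join a node of the first nonempty bag to a node of the last by a path. This path meets every nonempty bag and misses one of the three subtrees at the root. Restricting the bags to that subtree lowers the width by at least one, and induction applies.

This tree therefore tolerates exactly $\lfloor r/2\rfloor=\Theta(\log M)$ faults. The two classes of estimators already differ for $r=2$, that is, for 13 nodes.

## VIII. Conclusions

A network with relative measurements can keep its absolute reference against $s$ mobile Byzantine nodes exactly when $2s$ is less than its lenient pathwidth. For finite-horizon estimators the governing quantity is the treewidth, which is attained up to a constant factor by linear programming and, for bounded degree, by a distributed median algorithm.

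The estimator that attains the exact threshold is not efficient, and landmark sets are assumed to be chosen offline. It remains open whether a constant fraction of the pathwidth can be tolerated with polynomial work per step.

## Appendix A: Proofs of Lemmas 1 and 2

***(Proof of Lemma 1):*** A *split* is a pair $(\mathcal C,\mathcal R)$ of disjoint node sets with no edge between them. Its *order* is $M-|\mathcal C|-|\mathcal R|$.

Suppose that $|X_l|\le q$ for all $l$ and that no route avoids $X_1,\dots,X_k$. We show that $\pi\le q$. For $1\le l\le k$, let $\mathcal R_l$ be the set of end nodes of routes avoiding $X_1,\dots,X_l$, and let $\mathcal C_l=\mathcal V\setminus(X_l\cup\mathcal R_l)$. Put $(\mathcal C_0,\mathcal R_0)=(\emptyset,\mathcal V)$ and $(\mathcal C_{k+1},\mathcal R_{k+1})=(\mathcal V,\emptyset)$.

For $1\le l\le k$, the set $\mathcal R_l$ is the union of the components of $\mathcal G-X_l$ that meet $\mathcal R_{l-1}$. Also $\mathcal R_k=\emptyset$. We thus have a sequence of splits of order at most $q$ with

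$$\mathcal R_{l-1}\cap\mathcal C_l=\emptyset,\qquad l=1,\dots,k+1. \tag{11}$$

Among all such sequences with these first and last terms, choose one with the least total order and, subject to that, the least $\sum_l(|\mathcal C_l|-|\mathcal R_l|)$.

Fix $2\le l\le k$ and consider the splits

$$\sigma^+=(\mathcal C_{l-1}\cup\mathcal C_l,\ \mathcal R_{l-1}\cap\mathcal R_l),\qquad \sigma^-=(\mathcal C_{l-1}\cap\mathcal C_l,\ \mathcal R_{l-1}\cup\mathcal R_l).$$

Their orders have the same sum as the orders of terms $l-1$ and $l$. Replacing term $l$ by $\sigma^+$ preserves (11), so by minimality $\sigma^+$ has at least the order of term $l$. Hence $\sigma^-$ has at most the order of term $l-1$. Replacing term $l-1$ by $\sigma^-$ also preserves (11), so by minimality this replacement changes nothing. Therefore $\mathcal C_{l-1}\subseteq\mathcal C_l$ and $\mathcal R_l\subseteq\mathcal R_{l-1}$. These inclusions are trivial for $l=1$ and $l=k+1$.

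Take the bags $\mathcal V\setminus(\mathcal C_l\cup\mathcal R_l)$. As $l$ increases, each node passes from $\mathcal R_l$ to $\mathcal C_l$. In between it lies in an interval of bags, which is nonempty by (11). If some index $l$ lay strictly between the intervals of two adjacent nodes, one node would be in $\mathcal C_l$ and the other in $\mathcal R_l$, which is impossible. So the bags form a lenient path decomposition of width at most $q$. □

***(Proof of Lemma 2):*** A *bramble* is a family of connected node sets, any two of which intersect or are joined by an edge. By the theorem of Seymour and Thomas [17], $\mathcal G$ has a bramble whose smallest hitting set $\mathcal W$ has $\mathrm{tw}+1$ nodes.

Let $|X|<|\mathcal W|$. Some members of the bramble miss $X$, and they all lie in one component $\mathcal K$ of $\mathcal G-X$. Then $X\cup(\mathcal W\cap\mathcal K)$ is a hitting set, so $|\mathcal W\setminus\mathcal K|\le|X|$.

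For (2), we may assume $|\partial S|<|\mathcal W|$. Let $X$ contain one end of each edge of $\partial S$. The component given by Definition 3 lies in $S$ or in its complement. The other side then contains at most $|X|\le|\partial S|$ landmarks. □

## Appendix B: Proof of Theorem 1

**(a) ⇒ (b):** At the end of period $k$, node $i$ stores one vector for each route of length $k$ that ends at $i$. Initially it stores $x_i(0)$ for the empty route at $i$.

At the start of period $k$, node $i$ extends each stored route by the one-node path $(i)$ and replaces its value $z$ by $A_iz+B_iu_i(k-1)$. In the next $M-1$ rounds, the last paths are extended one edge at a time. When a route with value $z$ is extended from $j$ to a neighbor $i$, node $i$ gives it the value $z+y_{ij}(k)$. Missing entries are set to zero.

The value of a route that avoids $\mathcal I_1,\dots,\mathcal I_k$ is handled only by nodes that are healthy at the time. By (3) and (4), it equals the state of its end node at time $k$.

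Node $i$ now looks for sets $\mathcal J_1,\dots,\mathcal J_k$, with $|\mathcal J_l|\le s$ and $\mathcal J_k=\emptyset$, such that all of its routes avoiding them have a common value. It outputs that value, or zero if there are no such sets.

Let $\mathcal I_k=\emptyset$. The true faulty sets qualify, so the search succeeds. Whichever sets are found, $|\mathcal I_l\cup\mathcal J_l|\le2s<\pi$. By Lemma 1, some route avoids both sequences. Since $\mathcal I_k\cup\mathcal J_k=\emptyset$ and $\mathcal G$ is connected, its last path can be chosen to end at $i$. Its value is both the output and $x_i(k)$.

**(b) ⇒ (c) and (b) ⇒ (d):** A central unit can simulate the distributed estimator with every node following the protocol, which is one admissible behavior of the faulty nodes. This gives (c). Statement (d) is a weakening of (b).

**(c) ⇒ (a) and (d) ⇒ (a):** Suppose that $\pi\le2s$. Take a lenient path decomposition $X_1,\dots,X_T$ of width at most $2s$. Put $X_k=\emptyset$ for $k>T$, and let $\mathcal V_k=X_1\cup\dots\cup X_k$. Then

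$$i\in\mathcal V_k,\quad j\notin\mathcal V_k,\quad \{i,j\}\in\mathcal E\quad\Longrightarrow\quad i\in X_k. \tag{12}$$

Indeed, $j$ lies only in bags of index greater than $k$. So $i$ lies in a bag of index at least $k$, as well as in one of index at most $k$.

Partition each $X_k$ into sets $\mathcal I_k$ and $\mathcal I_k'$ of size at most $s$. We construct two runs $x,x'$ with these faulty sets, zero initial state and zero input. When node $i$ first appears, in $X_k$, set $f_i(k)=\gamma(k)$ if $i\in\mathcal I_k$, and $f_i'(k)=-\gamma(k)$ if $i\in\mathcal I'_k$. All other faults are zero. By Assumption 1,

$$x_i(k)-x_i'(k)=\begin{cases}\gamma(k),& i\in\mathcal V_k,\\ 0,& i\notin\mathcal V_k.\end{cases} \tag{13}$$

For $k>T$, both runs are fault-free and their states differ at every node. It suffices to make the two estimates equal at all these times.

*Centralized case.* By (12) and (13), the true relative states of the two runs differ only on edges with an end in $X_k$. That end is faulty in one of the runs. In that run, let the edge report the true value of the other run. Let all remaining measurements be truthful. The data then coincide at all times, so (c) fails.

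*Distributed case.* Let all measurements be truthful. A node of $X_k$ is faulty in exactly one run. In that run, let it copy, round by round, the messages that it sends in the other run, and finally its memory there. This is well defined, because a healthy node's message depends only on earlier rounds.

We claim that every node of $\mathcal V_k$ ends period $k$ with the same memory in both runs. For nodes of $X_k$ this holds by construction. A node of $\mathcal V_k\setminus X_k$ lies in $\mathcal V_{k-1}$, so by induction it starts the period with the same memory. By (12), all its neighbors lie in $\mathcal V_k$, so by (13) it reads the same measurements. By induction over the rounds, all such nodes send and receive the same messages in both runs. Their final memories and outputs therefore agree.

For $k>T$ we have $\mathcal V_k\setminus X_k=\mathcal V$, so (d) fails. □

*On Remark 3.* With noise, initialize the tables with $\hat x_i(0)$. A route that avoids the true faulty sets has a value within $d(k)$ of the true state, since each of its paths has at most $M-1$ edges. Let node $i$ choose the sets $\mathcal J_l$ and an output that lies within $d(k)$ of the values of all its routes avoiding them. If $\mathcal I_k=\emptyset$, such a choice exists, and the common route bounds the error by $2d(k)$.

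## Appendix C: Proof of Theorem 2

### Part (a)

Suppose that an estimator of the form (5) recovers from $s\ge\tau\ge1$ faults. All runs below have zero initial state and zero input. For $z\in\mathbb R^M$, let $[z]$ denote the trajectory in which node $i$ has state $z_i\gamma(k)$.

Call $\xi\in\mathbb R^M$ *hidden* if, for every $z\in\mathbb R^M$, there is an $s$-run in which, for all large $k$,

$$x(k)=[z+\xi](k),\qquad \hat x(k)=[z](k),\qquad y_{ij}(k)=(z_i-z_j)\gamma(k)\ \text{ on all edges}. \tag{14}$$

The zero vector is hidden: move the nodes onto $[z]$ one at a time, stop the attack, and use recovery.

**Lemma 3.** Let $|X|\le s$, and let $\mathcal D_X$ be the set of hidden vectors that are constant on each component of $\mathcal G-X$. Then $\mathcal D_X$ is an additive group that contains every vector supported on $X$.

*Proof.* Let $\xi',\xi''\in\mathcal D_X$, and let $\xi$ agree with $\xi'-\xi''$ outside $X$. Since $0\in\mathcal D_X$, it suffices to show that $\xi$ is hidden.

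Given $z$, put $z^0=z-\xi''$. Take a first run satisfying (14) for $(z^0,\xi')$, and a second satisfying it for $(z^0,\xi'')$. Choose $k_0>h$ such that (14) holds in both from time $k_0-h$ on. We change both runs after time $k_0$.

In the second run, stop the attack. Its state remains $[z^0+\xi'']=[z]$ and its measurements are $(z_i-z_j)\gamma(k)$. By recovery, its estimate eventually equals $[z]$.

In the first run, set $\mathcal I_k=X$ for all $k>k_0$. Its state $[z^0+\xi']$ already agrees with $[z+\xi]$ outside $X$, so faults on $X$ at time $k_0+1$ put it on $[z+\xi]$. From then on, let every edge report $(z_i-z_j)\gamma(k)$. This respects (4), because $\xi_i=\xi_j$ on every edge of $\mathcal G-X$.

The two runs have the same estimates and measurements at times $k_0-h,\dots,k_0$, and the same measurements afterwards. By (5), their estimates agree at all later times. So the first run satisfies (14) for $(z,\xi)$. □

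Now take a lenient decomposition of width at most $s$, and root its tree. Let $\mathcal V_t$ be the union of the bags of $t$ and its descendants. We show, from the leaves upward, that $1_{\mathcal V_t}$ is hidden.

Let $c$ be a child of $t$. A node of $\mathcal V_c\setminus X_t$ occurs only in bags of the subtree at $c$. A node outside $\mathcal V_c\cup X_t$ occurs neither in that subtree nor at $t$. By Definition 1, two such nodes are not adjacent. Hence $1_{\mathcal V_c}$ is constant on the components of $\mathcal G-X_t$, and by induction it belongs to $\mathcal D_{X_t}$.

The sets $\mathcal V_c\setminus X_t$ are disjoint for different children. So $1_{\mathcal V_t}-\sum_c1_{\mathcal V_c}$ is supported on $X_t$, and Lemma 3 gives $1_{\mathcal V_t}\in\mathcal D_{X_t}$. This also covers the leaves, where the sum is empty.

At the root we find that $\mathbf 1$ is hidden. Take $z=0$ in (14). For all large $k$, we have $x_i(k)=\gamma(k)$ for all $i$, $y(k)=0$ and $\hat x(k)=0$. Eventually, then, all faults vanish and all measurements are truthful. We may therefore set $\mathcal I_k=\emptyset$ for all large $k$ without changing the data. The estimate remains wrong forever, which contradicts recovery. □

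### Part (b)

By Lemma 2, there is a landmark set with $|\mathcal W|>26s$. Set $\hat x(0)=x(0)$ and define $p_i$ by (6). We omit the time index $k$.

**The estimator.** If some $z$ satisfies $z_i-z_j=y_{ij}$ on all edges, output a minimizer of $\sum_{i\in\mathcal W}\|z_i-p_i\|_1$ over all such $z$.

Otherwise, introduce variables $a_i\ge0$ for $i\in\mathcal V$ and $b_i\ge0$ for $i\in\mathcal W$. For a walk $P=(i_0,\dots,i_r)$ with $r\ge0$ and $i_0\in\mathcal W$, define

$$\mathrm{val}(P)=p_{i_0}+\sum_{t=1}^r y_{i_ti_{t-1}},\qquad \lambda(P)=b_{i_0}+\sum_{t=0}^r a_{i_t}.$$

Call $P$ a *conflict* if $i_r\in\mathcal W$ and $\mathrm{val}(P)\ne p_{i_r}$. Solve

$$\min\ 5\|a\|_1+\|b\|_1\qquad\text{s.t.}\quad\lambda(P)+b_{i_r}\ge1\ \text{ for every conflict }P. \tag{15}$$

For each node $i$, let $P_i$ be a path from $\mathcal W$ to $i$ that minimizes $\lambda$, and let $\delta_i=\lambda(P_i)$. Output $\hat x_i=\mathrm{val}(P_i)$.

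**Complexity.** For any $a,b\ge0$, define $P_i,\delta_i,\hat x_i$ as above. The constraints in (15) are equivalent to

$$\begin{aligned}\delta_i+b_i&\ge1&&\text{for each } i\in\mathcal W\text{ with }\hat x_i\ne p_i,\\ \delta_i+\delta_j&\ge1&&\text{for each }\{i,j\}\in\mathcal E\text{ with }\hat x_i-\hat x_j\ne y_{ij}.\end{aligned} \tag{16}$$

Indeed, the first line is the constraint of the conflict $P_i$. The second is that of $P_i$ followed by the reverse of $P_j$. Conversely, by telescoping, every conflict has an end as in the first line or an edge as in the second. Its left side in (15) is then at least the corresponding left side in (16). So shortest paths give a separation oracle, and the ellipsoid method solves (15) in polynomial time.

**Correctness.** We show by induction that at most $5s$ landmarks are wrongly estimated at each time. Let $\mathcal B$ be the set of these landmarks at time $k-1$, and write $\mathcal I=\mathcal I_k$. Then $p_i=x_i$ on $\mathcal W\setminus(\mathcal B\cup\mathcal I)$.

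In the first case of the estimator, let $\mathcal K$ be the component of $\mathcal G-\mathcal I$ given by Definition 3. Some feasible $z$ equals $x$ on $\mathcal K$, and the other feasible points are its common translates. We have $z_i=p_i$ for all but at most $6s<|\mathcal W|/2$ landmarks, so this $z$ is the unique minimizer. At most $s$ landmarks are then wrong. If $\mathcal I=\emptyset$, this case applies with $\mathcal K=\mathcal V$, and $\hat x=x$.

In the second case, every conflict meets $\mathcal I$ or has an end in $\mathcal B$. So $(1_{\mathcal I},1_{\mathcal B})$ is feasible, and the optimal value of (15) is at most $10s$. For $\theta\in[0,1/2)$, put

$$\mathcal U=\{i:\delta_i\le\theta\},\qquad \mathcal J=\{i:\delta_i-a_i\le\theta<\delta_i\},\qquad \mathcal B'=\{i\in\mathcal W:b_i>\theta\}.$$

For uniformly random $\theta$, node $i$ lies in $\mathcal J$ with probability at most $2a_i$, and in $\mathcal B'$ with probability at most $2b_i$. We can therefore fix $\theta$ with $5|\mathcal J|+|\mathcal B'|\le20s$.

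By Definition 3, some component $\mathcal K$ of $\mathcal G-(\mathcal I\cup\mathcal J)$ misses at most $s+|\mathcal J|\le5s$ landmarks. Since

$$s+|\mathcal J|+|\mathcal B'|+|\mathcal B|\le26s<|\mathcal W|,$$

it contains a landmark $o\notin\mathcal B\cup\mathcal B'$. From $\delta_o-a_o\le b_o\le\theta$ and $o\notin\mathcal J$ we get $o\in\mathcal U$. A neighbor $j$ of a node $i\in\mathcal U$ has $\delta_j-a_j\le\delta_i\le\theta$, so it lies in $\mathcal U\cup\mathcal J$. Hence $\mathcal K\subseteq\mathcal U$.

Since $2\theta<1$, (16) gives $\hat x_o=p_o=x_o$. It also gives $\hat x_i-\hat x_j=y_{ij}=x_i-x_j$ on every edge of $\mathcal K$. So $\hat x=x$ on $\mathcal K$, which completes the induction. □

## Appendix D: Proof of Theorem 3

**The sets $\mathcal S_k$.** Put $\mathcal S_0=\emptyset$. Given $\mathcal S_{k-1}$, let $\mathcal B=\mathcal W\cap(\mathcal S_{k-1}\cup\mathcal I_k)$. By induction, $|\mathcal B|\le(2\Delta+1)s$. Define

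$$g(S)=2|\partial S|+|S\cap\mathcal W|-2|S\cap\mathcal B|,$$

and let $\mathcal S_k$ be an inclusion-maximal minimizer of $g$ among the sets containing $\mathcal I_k$. Since $\mathcal I_k\cap\mathcal W\subseteq\mathcal B$, we have $g(\mathcal S_k)\le g(\mathcal I_k)\le2\Delta|\mathcal I_k|$.

Let $m=|\mathcal S_k\cap\mathcal W|$. If $m>|\mathcal W|/2$, then (2) gives

$$g(\mathcal S_k)\ge2(|\mathcal W|-m)+m-2|\mathcal B|\ge|\mathcal W|-(4\Delta+2)s>2\Delta s,$$

a contradiction. So $m\le|\mathcal W|/2$, and (2) gives $m\le|\partial\mathcal S_k|$. Then $g(\mathcal S_k)\ge2|\partial\mathcal S_k|-m\ge|\partial\mathcal S_k|$, which proves (8). If $\mathcal I_k=\emptyset$, then $\mathcal S_k$ has no boundary edge and no landmark, so it is empty by connectedness.

Let $\mathcal H=\mathcal V\setminus\mathcal S_k$. For nonempty $U\subseteq\mathcal H$, maximality gives $g(\mathcal S_k\cup U)-g(\mathcal S_k)\ge1$. That is,

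$$2e(U,\mathcal H\setminus U)-2e(U,\mathcal S_k)+|U\cap(\mathcal W\setminus\mathcal B)|-|U\cap\mathcal B|\ge1. \tag{17}$$

**The error bound.** By induction,

$$|p_i(k)-x_i(k)|\le\rho:=\bar A\,d(k-1)+\bar v\qquad\text{for }i\in\mathcal W\setminus\mathcal B. \tag{18}$$

Problem (7) separates over the coordinates. Fix one coordinate, so that $\rho$, $\bar w$ and the errors $\varepsilon_i=\hat x_i(k)-x_i(k)$ are scalars.

Suppose that $\max_{i\in\mathcal H}\varepsilon_i>\rho+(M-1)\bar w$. Sort the nodes of $\mathcal H$ by decreasing error. Let $U$ consist of the nodes before the first gap larger than $\bar w$, or let $U=\mathcal H$ if there is no such gap. Then $\varepsilon_i>\rho$ for $i\in U$, and $\varepsilon_i-\varepsilon_j>\bar w$ for $i\in U$ and $j\in\mathcal H\setminus U$.

Lower the estimates on $U$ by a small $\alpha>0$. Edges within $\mathcal H$ have healthy ends, so the term of each edge from $U$ to $\mathcal H\setminus U$ falls by $2\alpha$. By (18), the term of each landmark in $U\setminus\mathcal B$ falls by $\alpha$. The term of each edge from $U$ to $\mathcal S_k$ rises by at most $2\alpha$, and that of each landmark in $U\cap\mathcal B$ by at most $\alpha$. No other term changes.

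By (17), the objective falls by at least $\alpha$, which contradicts optimality. The lower bound on $\varepsilon_i$ follows by symmetry. □

## Appendix E: Proof of Theorem 4

We use the sets $\mathcal S_k,\mathcal H,\mathcal B$ of Appendix D, which satisfy (8) and (17). A landmark outside $\mathcal B$ is healthy in periods $k-1$ and $k$, so (18) again holds by induction. The nodes of $\mathcal H$ follow the algorithm in period $k$. We assume nothing about their initial lists or about the lists they receive from $\mathcal S_k$. Fix one coordinate.

**Removing the measurement noise.** Compare the execution on $\mathcal H$ with an ideal one. The ideal execution has the same predictions and the same shifted lists arriving from $\mathcal S_k$, but $w_{ij}=0$ on the edges within $\mathcal H$. The map (10) is nonexpansive in the maximum norm. So each round increases the difference between the executions by at most $\bar w$, and the outputs differ by at most $R\bar w$. It remains to show that the ideal execution has error at most $\rho$ on $\mathcal H$.

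**Counting entries above a level.** Suppose that $z$ and $\tilde z$ have $\nu$ and $\tilde\nu$ entries above some real number. The three arguments in (10) exceed that number exactly when $m\le\nu+1$, $m\le\tilde\nu$ and $m\le\nu-1$, respectively. So the number of entries of $\mathrm{pull}(z,\tilde z)$ above it is

$$\mathrm{med}(\nu+1,\tilde\nu,\nu-1)=\nu+\mathrm{sgn}(\tilde\nu-\nu). \tag{19}$$

For $i\in\mathcal H$, let $\nu_i$ be the number of entries of $z_i$ above $x_i(k)+\rho$, and let $\Psi=\sum_{i\in\mathcal H}\nu_i^2$. On an edge within $\mathcal H$, the list $z_j+y_{ij}\mathbf 1$ has exactly $\nu_j$ entries above $x_i(k)+\rho$. By (18) and (19), a single update changes $\Psi$ by at most:

- $-2|\nu_i-\nu_j|+2$ for an edge $\{i,j\}$ within $\mathcal H$;
- $2\nu_i+1$ for an edge from $i$ to $\mathcal S_k$, or for a landmark $i\in\mathcal B$;
- $-2\nu_i+1$ for a landmark $i\notin\mathcal B$.

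**One iteration.** A node performs at most $2\Delta+1$ pulls per iteration. Before each pull, its count is within $2\Delta$ of its count at the start of the iteration. Replacing the current counts by the starting counts therefore costs at most $4\Delta$ per pull. Since $M(2\Delta+1)(4\Delta+1)\le\kappa$, an iteration changes $\Psi$ by at most $-2\Gamma+\kappa$. Here, in terms of the starting counts,

$$\Gamma=2\sum_{\substack{\{i,j\}\in\mathcal E\\ i,j\in\mathcal H}}|\nu_i-\nu_j|-2\sum_{i\in\mathcal H}e(\{i\},\mathcal S_k)\,\nu_i+\sum_{i\in\mathcal H\cap(\mathcal W\setminus\mathcal B)}\nu_i-\sum_{i\in\mathcal H\cap\mathcal B}\nu_i .$$

This is the sum of the left sides of (17) over the nonempty sets $U=\{i\in\mathcal H:\nu_i\ge m\}$ for $m=1,\dots,\max_i\nu_i$. Hence $\Gamma\ge\max_i\nu_i$.

**Termination.** If $\Psi\ge M\kappa^2$, then $\max_i\nu_i\ge\kappa$, and the iteration lowers $\Psi$ by at least $\kappa$. Otherwise, the iteration ends with $\Psi<M\kappa^2+\kappa$. Initially $\Psi\le MN^2$, so after $L$ iterations $\Psi<(M+1)\kappa^2$.

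Thus $\nu_i\le(N-1)/2$ for all $i\in\mathcal H$, and the middle entry of $z_i$ is at most $x_i(k)+\rho$. Negating and reversing all lists commutes with (10), so the middle entry is also at least $x_i(k)-\rho$. □

## References

[1] K. Hashimoto, M. Chong and D. V. Dimarogonas, "Distributed ℓ1-state-and-fault estimation for multi-agent systems," arXiv:1810.08756, 2018.

[2] H. Fawzi, P. Tabuada and S. Diggavi, "Secure estimation and control for cyber-physical systems under adversarial attacks," *IEEE Trans. Autom. Control*, 2014.

[3] Y. Shoukry and P. Tabuada, "Event-triggered state observers for sparse sensor noise/attacks," *IEEE Trans. Autom. Control*, 2016.

[4] L. Ballotta et al., "Sparsity in control problems: Recent trends and open challenges," arXiv:2610.09787, 2026.

[5] A. Mitra and S. Sundaram, "Byzantine-resilient distributed observers for LTI systems," *Automatica*, 2019.

[6] M. Pirani, A. Mitra and S. Sundaram, "A survey of graph-theoretic approaches for analyzing the resilience of networked control systems," arXiv:2205.12498, 2022.

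[7] J. A. Garay, "Reaching (and maintaining) agreement in the presence of mobile faults," *Proc. WDAG*, 1994.

[8] C. Dowden, "Agreement protocols on an arbitrary network in the presence of a mobile adversary," arXiv:1706.06789, 2017.

[9] S. Bonomi, G. Farina and S. Tixeuil, "Broadcasting information in multi-hop networks prone to mobile Byzantine faults," *Proc. NETYS*, 2020.

[10] Y. Wang, H. Ishii, F. Bonnet and X. Défago, "Resilient consensus against mobile malicious agents," arXiv:2006.11711, 2020.

[11] C. Dwork, D. Peleg, N. Pippenger and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, 1988.

[12] E. Upfal, "Tolerating a linear number of faults in networks of bounded degree," *Inform. Comput.*, 1994.

[13] A. Maurer, S. Tixeuil and X. Défago, "Reliable communication in a dynamic network in the presence of Byzantine faults," arXiv:1402.0121, 2014.

[14] M. Franklin, Z. Galil and M. Yung, "Eavesdropping games: A graph-theoretic approach to privacy in distributed systems," *J. ACM*, 2000.

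[15] D. Bienstock and P. Seymour, "Monotonicity in graph searching," *J. Algorithms*, 1991.

[16] E. Lardas, E. Protopapas, D. M. Thilikos and D. Zoros, "On strict brambles," arXiv:2201.05783, 2022.

[17] P. D. Seymour and R. Thomas, "Graph searching and a min-max theorem for tree-width," *J. Combin. Theory Ser. B*, 1993.

[18] B. A. Reed, "Tree width and tangles: A new connectivity measure and some applications," *Surveys in Combinatorics*, 1997.

[19] M. Wahlström, "LP-branching algorithms based on biased graphs," arXiv:1610.06060, 2016.

[20] N. Garg, V. V. Vazirani and M. Yannakakis, "Multiway cuts in node weighted graphs," *J. Algorithms*, 2004.

[21] W. Ben-Ameur, P. Bianchi and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264, 2013.

[22] J. P. Fitch, E. J. Coyle and N. C. Gallagher, "Median filtering by threshold decomposition," *IEEE Trans. Acoust., Speech, Signal Process.*, 1984.

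[23] H. L. Bodlaender, "A partial k-arboretum of graphs with bounded treewidth," *Theoret. Comput. Sci.*, 1998.
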